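# Systems of ergodic BSDEs for regime-switching power utilities with unbounded risk premia: a sharp solvability threshold and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system of ergodic BSDEs that represents forward utilities of power type $x^\delta/\delta$ in a regime-switching factor model with unbounded market prices of risk. The factor is dissipative with constant nondegenerate volatility, the regime chain is irreducible, and the coefficients are Lipschitz and asymptotically homogeneous, for instance affine. We show that solvability is governed by one deterministic number $\Gamma$, the squared $L^2$-gain from shocks to returns under worst-case switching. This number does not depend on the transition rates.

If $\delta\Gamma<1$, there is a classical Markovian solution of least ergodic cost. It is unique up to a constant, and we identify its behavior at infinity. If $\delta\Gamma>1$, no power forward utility in factor form exists, and Merton's value is infinite for long horizons. For linear coefficients, the system is solvable exactly when $\delta\Gamma\le1$.

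We then prove that no algorithm decides solvability. This holds already for two regimes, $\delta=1/2$, an Ornstein–Uhlenbeck factor of fixed dimension and linear risk premia with rational coefficients.

## Introduction

A forward utility, in the sense of Musiela and Zariphopoulou [MZ09], is a random utility function defined at all times. It is a supermartingale along every wealth process and a martingale along an optimal one. In stochastic factor models, forward utilities of power type are given by ergodic BSDEs [LZ17]. When the market also switches between finitely many regimes, Hu, Liang and Tang [HLT20] showed that one obtains a system of ergodic BSDEs with exponential coupling. Broux-Quemerais, Kaakai, Matoussi and Sabbagh [BKMS26] recently recovered this system from a general consistency SPDE and built two deep learning solvers for it.

Both papers require the market prices of risk to be bounded and to vary slowly compared with the mean reversion of the factor. This excludes the standard model of return predictability, in which the premium is affine in an Ornstein–Uhlenbeck factor. The financial example of [BKMS26] accordingly truncates an affine premium. We ask whether the untruncated system has a solution, and how one can tell.

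With one regime the answer is classical. The solution is quadratic and is found from a Riccati equation, which may fail to be solvable when the agent is too tolerant of risk [KO96, FS02]. Such breakdowns are described by an $H^\infty$ norm [GD88]. General scalar ergodic equations are studied in [KS06, BM16].

With several regimes, the exponential coupling destroys the quadratic structure. Moon and Başar [MB17] pointed this out for risk-sensitive control of Markov jump linear systems, and showed that the equivalence with $H^\infty$ control of the jump system is lost. Biswas and Pradhan [BP22] solve ergodic risk-sensitive problems with switching under sufficient conditions of Lyapunov or near-monotone type. The closest sharp result that we know is [BGM10]. It shows that, for an uncontrolled scalar switching Ornstein–Uhlenbeck process with stable regimes, the Gaussian moments of the invariant law break down at a threshold set by the worst single regime.

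**Objective and contributions.** We work with a dissipative nondegenerate factor, an irreducible chain, and Lipschitz coefficients that have radial limits at infinity (Assumption 1.1).

Our first contribution is the exact threshold $\delta=1/\Gamma$. Here $\Gamma$ is the squared $L^2$-gain of a deterministic control system in which the regime is chosen freely at each instant. Gains of this kind are studied in switched systems theory, see [CMS17].

- If $\delta\Gamma<1$, which includes all $\delta<0$, there is a classical solution of least ergodic cost, unique up to a constant without any growth condition. Its leading term at infinity depends neither on the regime nor on the transition rates (Theorem 2.3).
- If $\delta\Gamma>1$, there is no power forward utility in factor form, even a time-dependent and merely measurable one (Theorem 3.2).
- If $\delta\Gamma=1$ and the coefficients are linear, a solution exists (Theorem 2.3). We do not settle the critical case for other coefficients.

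In contrast with [BGM10], the worst regime does not determine the threshold. In Example 3.4, each of two regimes is solvable for every $\delta<1$, but switching between them at any positive rates destroys solvability for $\delta>3/4$.

Our second contribution is that no effective exact test can replace the Riccati equation. For two regimes, a factor of dimension $208$ and rational linear coefficients, solvability is undecidable (Theorem 4.1). It is also undecidable whether the ergodic costs of the truncated models stay bounded as the truncation is removed.

Undecidability is known for the boundedness of matrix products [BT00]. It was recently proved for the uniform stability of continuous-time switched systems with three modes [USU26]. In our setting the factor is stable and its dynamics do not switch. Its noise acts in every direction, so the encoding has to withstand arbitrary perturbations of the state, and only two modes are available.

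Section 1 introduces the system and the gain. Section 2 proves existence and uniqueness. Section 3 treats forward utilities, nonexistence and an explicit example. Section 4 proves undecidability. An interior estimate is proved in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B_r(v)$ for open balls, $B_r=B_r(0)$, and $\varphi_b$ for the projection on $\overline B_b$. Positive constants $c,C$ may change from line to line. A scalar function is identified with the vector-valued function whose components all equal it. Homogeneous means positively homogeneous. A function $w$ is semiconcave if $w-C|v|^2$ is concave for some $C$.

## 1. System of coupled ergodic BSDEs

### 1.1 Setting

Let $W$ be a $d$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal I=\{1,\dots,I\}$ with rate matrix $Q=(q^{ij})$ and a fixed initial state. The factor solves
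$$dV_t=\mu(V_t)\,dt+\kappa^\top dW_t,\qquad V_0=v_0\in\mathbb R^m,\quad \kappa\in\mathbb R^{d\times m}.$$
Regime $i$ has a market price of risk $\theta^i:\mathbb R^m\to\mathbb R^d$ and a subspace $\mathcal R^i\subset\mathbb R^d$ of traded directions, with orthogonal projection $\Pi^i$. The following assumption is in force throughout.

**Assumption 1.1.**

1. The matrix $a=\kappa^\top\kappa$ is positive definite and $Q$ is irreducible.
2. The maps $\mu$ and $\theta^i$ are Lipschitz, and $(\mu(v)-\mu(v'))\cdot(v-v')\le-C_\mu|v-v'|^2$ with $C_\mu>0$.
3. The limits $\bar\mu(v)=\lim_{R\to\infty}\mu(Rv)/R$ and $\bar\theta^i(v)=\lim_{R\to\infty}\theta^i(Rv)/R$ exist for every $v$.

These limits are locally uniform, by the Lipschitz property. Hence $\mu-\bar\mu$ and $\theta^i-\bar\theta^i$ are $o(|v|)$ at infinity. We call the model *affine*, or *linear*, if $\mu$ and all the $\theta^i$ are so.

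Fix $\delta\in(-\infty,0)\cup(0,1)$. The system of [HLT20, BKMS26] is
$$Y^i_t=Y^i_T+\int_t^T\big(F^i(V_s,Z^i_s)+G^i(Y_s)-\lambda\big)ds-\int_t^TZ^i_s\cdot dW_s,\qquad 0\le t\le T<\infty, \tag{1.1}$$
where
$$F^i(v,z)=\frac{|z|^2}2+\frac{\delta}{2(1-\delta)}\big|\Pi^i(z+\theta^i(v))\big|^2,\qquad G^i(y)=\sum_{j\ne i}q^{ij}\big(e^{y^j-y^i}-1\big).$$
Set $\Delta_a=\operatorname{Tr}(aD^2)$ and $H^i(v,p)=\mu(v)\cdot p+F^i(v,\kappa p)$. By a *Markovian solution* we mean a pair $(y,\lambda)\in C^2(\mathbb R^m;\mathbb R^I)\times\mathbb R$ such that
$$\mathcal F^i[y]:=\tfrac12\Delta_ay^i+H^i(v,\nabla y^i)+G^i(y)=\lambda,\qquad i\in\mathcal I. \tag{1.2}$$
Then $Y^i=y^i(V)$ and $Z^i=\kappa\nabla y^i(V)$ solve (1.1). No growth condition is imposed.

Completing the square gives
$$F^i(v,z)=\sup_{h\in\mathbb R^d}\Big\{h\cdot z+\frac\delta2\big|\Pi^i(\theta^i(v)+h)\big|^2-\frac{|h|^2}2\Big\}. \tag{1.3}$$
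Moreover, $H^i$ is uniformly convex in $p$ and
$$\begin{aligned}H^i(v,p)&\ge c|p|^2-C(1+|v|^2),\\ |H^i(v,p)-H^i(v',p')|&\le C(1+|v|+|v'|+|p|+|p'|)(|v-v'|+|p-p'|).\end{aligned}\tag{1.4}$$
We will use two structural facts. The first is that $\mathcal F^i[y]$ is convex in $y$. The second is that, if $y^j(v)-\psi^j(v)$ is maximal over $(v,j)$ at $(\hat v,i)$ with $\hat v$ an interior point, then
$$\mathcal F^i[y](\hat v)\le\mathcal F^i[\psi](\hat v). \tag{1.5}$$

### 1.2 The worst-case gain

A *path* is a pair $(\gamma,h)$ on an interval $[0,T]$, with $h\in L^2(0,T;\mathbb R^d)$ and
$$\dot\gamma_t=\bar\mu(\gamma_t)+\kappa^\top h_t .$$
One should think of $h$ as a large drift of $W$. Then $\Pi^i(\bar\theta^i(\gamma)+h)$ is the resulting rate of return in regime $i$.

**Definition 1.1.** The *worst-case gain* is
$$\Gamma=\sup\frac{\int_0^T\max_{i\in\mathcal I}\big|\Pi^i(\bar\theta^i(\gamma_t)+h_t)\big|^2dt}{\int_0^T|h_t|^2dt},$$
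where the supremum runs over all $T>0$ and all paths with $\gamma_0=0$ and $h\neq0$.

The matrix $Q$ does not enter this definition. Since $v\cdot\bar\mu(v)\le-C_\mu|v|^2$, paths starting from $0$ satisfy
$$|\gamma_T|^2+\int_0^T|\gamma_t|^2dt\le C\int_0^T|h_t|^2dt, \tag{1.6}$$
with $C$ independent of $T$. In particular $\Gamma<\infty$.

Let $\bar H^i$ be defined like $H^i$, with $(\bar\mu,\bar\theta^i)$ in place of $(\mu,\theta^i)$. Define the running cost
$$L(v,h)=\tfrac12\min_i\Big(|h|^2-\delta\big|\Pi^i(\bar\theta^i(v)+h)\big|^2\Big).$$
By (1.3),
$$\max_i\bar H^i(v,p)=\sup_h\big\{p\cdot(\bar\mu(v)+\kappa^\top h)-L(v,h)\big\}. \tag{1.7}$$
For $\varepsilon\ge0$, let $S_\varepsilon(v,v')$ be the infimum of $\int(L(\gamma,h)-\varepsilon|\gamma|^2)\,dt$ over paths of any duration from $v$ to $v'$. Following Willems [Wil72], we call $w$ an *$\varepsilon$-storage function* if $w(0)=0$ and
$$w(v')-w(v)\le S_\varepsilon(v,v')\qquad\text{for all }v,v'.$$
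We omit $\varepsilon$ when it is zero.

**Lemma 1.1.**

(i) *A function $w$ with $w(0)=0$ is an $\varepsilon$-storage function if and only if it is locally Lipschitz and $\max_i\bar H^i(v,\nabla w)\le-\varepsilon|v|^2$ a.e. In that case $|\nabla w|\le C|v|$.*

(ii) *If $\delta\Gamma>1$, some path from $0$ to $0$ has $\int L\,dt<0$, so there is no storage function.*

(iii) *If $\delta\Gamma\le1$, then $w^*=S_0(0,\cdot)$ and $w_*=-S_0(\cdot,0)$ are storage functions, homogeneous of degree two. Every storage function is at least $w_*$. We have $w^*\ge0$, and $w_*\ge0$ if $\delta>0$. In a linear model, $w^*$ is semiconcave.*

(iv) *If $\delta\Gamma<1$, there are $\varepsilon,c>0$ and an $\varepsilon$-storage function $w\ge w_*+c|v|^2$.*

*Proof.* (i) Any Lipschitz curve is a path, with $h=\kappa a^{-1}(\dot\gamma-\bar\mu(\gamma))$. Running the segment $[v,v']$ in time $|v-v'|/(|v|+|v'|)$ gives
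$$S_\varepsilon(v,v')\le C(|v|+|v'|)|v-v'|. \tag{1.8}$$
So an $\varepsilon$-storage function is locally Lipschitz, with the stated gradient bound. At a point of differentiability, constant controls on short intervals and (1.7) give the differential inequality.

Conversely, assume that inequality. By Jensen's inequality and continuity, mollifications of $w$ at vanishing scales satisfy it up to an error that tends to zero locally uniformly. Integrate along a path, use (1.7), and pass to the limit.

(ii) Here $\delta>0$, and some path starting from $0$ has negative cost. Continue it with $h=0$. Then $L\le0$ and $\gamma_t\to0$. By (1.8), the path can be closed at an arbitrarily small cost.

(iii) Paths starting from $0$ satisfy
$$\int L\,dt\ge\tfrac12(1-\delta^+\Gamma)\int|h|^2dt . \tag{1.9}$$
Thus $S_0(0,\cdot)\ge0$ and $S_0(0,0)=0$. By (1.8) and the triangle inequality for $S_0$, both $w^*$ and $w_*$ are finite storage functions. Homogeneity follows by scaling paths, and minimality of $w_*$ follows from the definition. For $\delta>0$, the continuation used in (ii) gives $S_0(v,0)\le0$.

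In a linear model, $L$ is a minimum of quadratic forms, hence semiconcave. Take a path $(\gamma,h)$ from $0$ to $v$. By first waiting at $0$, we may assume $T\ge1$. For $u\in\mathbb R^m$, let $\gamma^u_t=(t-T+1)^+u$, with the control $h^u$ given in (i). The paths $(\gamma\pm\gamma^u,h\pm h^u)$ end at $v\pm u$. Adding their costs and taking the infimum gives
$$w^*(v+u)+w^*(v-u)\le2w^*(v)+C|u|^2.$$

(iv) By (1.6) and (1.9), $S_\varepsilon(0,\cdot)\ge0$ for some $\varepsilon>0$. As above, $w=S_\varepsilon(0,\cdot)$ is an $\varepsilon$-storage function. By (i), $w-c|v|^2$ is a storage function for small $c$. Hence it is at least $w_*$. ∎

Fix an even smooth probability density $\eta$ supported in $B_1$. The next lemma turns storage functions into supersolutions of (1.2). Their components are equal, so the coupling vanishes on them.

**Lemma 1.2.** *Let $w$ be an $\varepsilon$-storage function and $\phi=w*\eta$. Then $|\phi-w|\le C(1+|v|)$. Moreover:*

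(i) *If $\varepsilon>0$, then $\mathcal F^i[\phi]\le C-\frac\varepsilon2|v|^2$.*

(ii) *If the model is linear and $w$ is semiconcave, then $\mathcal F^i[\phi]\le C$.*

*Proof.* The bound $|\nabla w|\le C|v|$ gives $|\phi-w|+|\nabla\phi|+|D^2\phi|\le C(1+|v|)$. Jensen's inequality and (1.4) for $\bar H^i$ give
$$\bar H^i(v,\nabla\phi)\le-\varepsilon|v|^2+C(1+|v|).$$
Since $(H^i-\bar H^i)(v,\nabla\phi(v))=o(|v|^2)$, (i) follows.

In (ii), $D^2\phi$ is bounded above. Also $H^i=\bar H^i$ is a quadratic form in $(v,p)$ that is positive definite in $p$. So $H^i+K|v|^2$ is jointly convex for large $K$. As $H^i(v,\nabla w)\le0$ a.e. and $\eta$ is even, Jensen's inequality gives
$$H^i(v,\nabla\phi(v))+K|v|^2\le K\int|v-u|^2\eta(u)\,du\le K|v|^2+K.\qquad∎$$

## 2. Existence and uniqueness of Markovian solutions

The global bounds on $Z^i$ and $Y^i-Y^j$ used in [HLT20, BKMS26] are no longer available. We replace them by a local estimate, whose proof is postponed to Appendix A.

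**Lemma 2.1.** *Let $\rho,M\ge0$ and $\lambda\in\mathbb R$. Suppose that $y\in C^2(B_2(v_1);\mathbb R^I)$ satisfies $\mathcal F^i[y]=\lambda+\rho y^i\le M$ for all $i$. Then, for all $i,j$,*
$$\sup_{B_1(v_1)}\big(|\nabla y^i|+|y^i-y^j|\big)\le C(1+|v_1|+\sqrt M),\qquad \sup_{B_1(v_1)}(\lambda+\rho y^i)\ge-C(1+|v_1|^2).$$
*The constant depends only on $m$, $a$, $Q$ and the constants in (1.4).*

Together with interior $W^{2,p}$ and Schauder estimates, this gives compactness. Solutions with $\rho\le1$ and a common bound $M$ are relatively compact in $C^2_{\rm loc}$ after $y^1(0)$ is subtracted.

As in the scalar theory [KS06], set
$$\lambda^*=\inf_{\psi\in C^2(\mathbb R^m;\mathbb R^I)}\ \sup_{v,i}\ \mathcal F^i[\psi](v). \tag{2.1}$$
Every Markovian solution has $\lambda\ge\lambda^*$.

**Proposition 2.2.** *If $\lambda^*<+\infty$, then $\lambda^*$ is finite and there is a Markovian solution $(y,\lambda^*)$. It can be chosen so that $y-\psi$ is bounded above for every $\psi\in C^2$ such that $\max_i\mathcal F^i[\psi]\to-\infty$ at infinity.*

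*Proof.* **Approximation.** For $n\ge3$ and $\rho\in(0,1]$, put $N_n=n+\max_i\max_{\overline B_n}|H^i(\cdot,0)|$ and consider
$$\mathcal F^i[y]=\rho y^i\ \text{ in }B_n,\qquad y^i=-N_n/\rho\ \text{ on }\partial B_n. \tag{2.2}$$
We use the following result of [AC78]. On a smooth bounded domain, a scalar semilinear elliptic Dirichlet problem with at most quadratic growth in the gradient has a $W^{2,p}$ solution between any ordered pair of sub- and supersolutions. Its $W^{2,p}$ norm is controlled by its supremum norm.

Start from $y_0=-N_n/\rho$. Let $y^i_{k+1}$ solve the $i$-th equation of (2.2) with the other components frozen at $y_k$. The constants $\mp N_n/\rho$ are sub- and supersolutions at each step, and the solutions are $C^2$ in $B_n$. By the maximum principle, the sequence increases. Its limit $y$ solves (2.2).

Let $\psi\in C^2$, and let $(\hat v,i)$ maximize $y-\psi$ over $\overline B_n\times\mathcal I$. Using either the boundary condition or (1.5), we obtain, for all $(v,j)$,
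$$\rho y^j(v)\le\max\{-n,\ \mathcal F^i[\psi](\hat v)\}+\rho\operatorname{osc}_{\overline B_n\times\mathcal I}\psi. \tag{2.3}$$

**Passage to the limit.** Apply (2.3) to one $\psi$ for which $\mathcal F[\psi]$ is bounded above. For each $n$ and all small $\rho$, this gives $\rho y^j\le M$ with $M$ independent of $n$. Lemma 2.1 then gives local bounds that are uniform in $n$, and $\rho y^1(0)\ge-C_0$.

Let $\rho\to0$ and then $n\to\infty$, along subsequences. The pairs $(y-y^1(0),\rho y^1(0))$ converge to a Markovian solution with some cost $\lambda$. By (2.3), $\lambda\le\sup\mathcal F[\psi]$ for every $\psi$. Hence $\lambda=\lambda^*$.

Finally, suppose that $\max_i\mathcal F^i[\psi]\to-\infty$. For $n>C_0+1$ and small $\rho$, inequality (2.3) at $(0,1)$ places $\hat v$ in the compact set $K=\{\max_i\mathcal F^i[\psi]\ge-C_0-1\}$. So $y-\psi\le\max_{K\times\mathcal I}(y-\psi)$, and this inequality survives both limits. ∎

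**Theorem 2.3.** *Let Assumption 1.1 hold.*

(i) *If $\delta\Gamma<1$, there is a Markovian solution $(y,\lambda^*)$ such that*
$$y^i(v)=w_*(v)+o(|v|^2)\quad\text{as }|v|\to\infty,\qquad i\in\mathcal I. \tag{2.4}$$
*Any Markovian solution that has cost $\lambda^*$, or that satisfies (2.4), is obtained from it by adding one constant to all components.*

(ii) *If $\delta\Gamma<1$ and the model is affine, then $R^{-1}\nabla y^i(Rv)\to\nabla w_*(v)$ as $R\to\infty$, for all $i$ and at every point of differentiability of $w_*$.*

(iii) *If $\delta\Gamma=1$ and the model is linear, there is a Markovian solution.*

**Remark 2.1.** If the $\theta^i$ are bounded, then $\Gamma\le1$ and $w_*=0$. Part (i) then applies to every $\delta$, with no relation between the Lipschitz constants and $C_\mu$. When the hypotheses of [HLT20] also hold, it selects their solution, which has at most linear growth.

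*Proof.* **Existence.** In case (iii), Lemma 1.2(ii) applied to $w^*$ gives $\lambda^*<\infty$, and Proposition 2.2 concludes.

From now on let $\delta\Gamma<1$. Take $w$ from Lemma 1.1(iv) and put $\phi=w*\eta$. By Lemma 1.2(i), $\lambda^*<\infty$. Let $y$ be given by Proposition 2.2.

**Behavior at infinity.** For $s\in(0,1]$, the function $w_s=(1-s)w_*+sw$ is an $s\varepsilon$-storage function. Lemma 1.2(i) and Proposition 2.2 give $y^i\le w_s*\eta+C_s$. As $s$ is arbitrary, $y^i\le w_*+o(|v|^2)$.

We now show that every Markovian solution $(\tilde y,\tilde\lambda)$ satisfies
$$\tilde y^i\ge w_*-o(|v|^2). \tag{2.5}$$
By Lemma 2.1, $|\nabla\tilde y^i|+|\tilde y^i-\tilde y^j|\le C(1+|v|)$. Put $u^i_R=R^{-2}\tilde y^i(R\,\cdot)$. Every sequence $R\to\infty$ has a subsequence along which the $u^i_R$ converge locally uniformly, and their gradients converge weakly. The limit $u$ is locally Lipschitz, vanishes at $0$, and *is the same for all $i$*.

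Since $G^i$ is bounded below, we have, locally uniformly,
$$\tfrac12R^{-2}\Delta_au^i_R+\bar H^i(v,\nabla u^i_R)\le o(1).$$
Integrate against a nonnegative test function. The first term vanishes in the limit, and the second is weakly lower semicontinuous by convexity. Hence $\bar H^i(v,\nabla u)\le0$ a.e. for every $i$. So $u$ is a storage function and $u\ge w_*$. This proves (2.5), and with it (2.4).

**Uniqueness.** We use a convex perturbation, as is done for scalar equations in [BM16]. Let $(y,\lambda)$ be any solution satisfying (2.4), and let $(\tilde y,\tilde\lambda)$ be any solution with $\tilde\lambda\le\lambda$. Both uniqueness statements follow if we show that $y-\tilde y$ is constant.

For $s\in(0,1)$, put $y_s=(y-s\phi)/(1-s)$. By convexity,
$$\lambda\le(1-s)\mathcal F^i[y_s]+s\mathcal F^i[\phi].$$
So $\mathcal F^i[y_s]>\lambda$ outside the compact set $K=\{\max_i\mathcal F^i[\phi]\ge\lambda\}$. By (2.4), (2.5) and $w\ge w_*+c|v|^2$,
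$$y_s-\tilde y=(y-\tilde y)-\tfrac s{1-s}(\phi-y)\longrightarrow-\infty\quad\text{as }|v|\to\infty .$$
By (1.5), the maximum of $y_s-\tilde y$ is attained in $K\times\mathcal I$. Letting $s\to0$ shows that $y-\tilde y$ attains a global maximum $M_0$.

The functions $E^i=M_0-y^i+\tilde y^i$ are nonnegative. Subtracting the two systems gives
$$\tfrac12\Delta_aE^i+b^i\cdot\nabla E^i+\sum_{j\ne i}c^{ij}(E^j-E^i)=\tilde\lambda-\lambda\le0 .$$
The coefficients are locally bounded, $c^{ij}\ge0$, and $c^{ij}>0$ whenever $q^{ij}>0$. Some $E^i$ has a zero, so it vanishes identically by the strong maximum principle. Its equation then forces $\tilde\lambda=\lambda$, and $E^j\equiv0$ whenever $q^{ij}>0$. Irreducibility concludes.

**Gradients.** In an affine model, $y$ is smooth and $H^i$ is a quadratic polynomial, uniformly convex in $p$. Fix a unit vector $e$ and put $u^i=\partial^2_{ee}y^i$. Differentiating (1.2) twice gives
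$$\tfrac12\Delta_au^i+\nabla_pH^i\cdot\nabla u^i+\sum_{j\ne i}q^{ij}e^{y^j-y^i}(u^j-u^i)\le C-c(u^i)^2,$$
where $|\nabla_pH^i|\le C(1+|v|)$ by Lemma 2.1.

Let $\zeta=\zeta_1(\cdot/R)$, where $R\ge1$ and $\zeta_1$ is a fixed smooth cutoff equal to $1$ on $B_1$. At a negative minimum of $\zeta^2u^i$ over $(v,i)$, the left side is at least $-C|u^i|/\zeta^2$, with $C$ independent of $R$. Hence $\zeta^2u^i\ge-C$, and so $D^2y^i\ge-C\,\mathrm{Id}$.

The functions $R^{-2}y^i(R\,\cdot)+C|v|^2$ are therefore convex, and they converge to $w_*+C|v|^2$. Their gradients converge wherever the limit is differentiable. ∎

## 3. Regime switching forward utilities

An admissible strategy is a process $\pi$, progressively measurable for the filtration of $(W,\alpha)$, with $\pi_t\in\mathcal R^{\alpha_{t-}}$ and $\int_0^T|\pi_t|^2dt<\infty$ a.s. for all $T$. Its wealth is
$$dX^\pi_t=X^\pi_t\,\pi_t\cdot\big(\theta^{\alpha_t}(V_t)\,dt+dW_t\big),\qquad X_0^\pi=1.$$
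All the strategies we construct also belong to the smaller class used in [BKMS26].

As in that paper, a utility field $U$ is a *forward utility* if $U(t,X^\pi_t)$ is a local supermartingale for every admissible $\pi$ and a local martingale for some $\pi^*$. For $\delta\in(0,1)$, we also consider Merton's value
$$\mathcal J(T)=\sup_\pi\mathbb E\big[(X^\pi_T)^\delta\big].$$

### 3.1 Below the threshold

**Theorem 3.1.** *Let Assumption 1.1 hold.*

(i) *Each Markovian solution $(y,\lambda)$ defines a forward utility $U(t,x)=\frac{x^\delta}\delta e^{y^{\alpha_t}(V_t)-\lambda t}$. The optimal strategy in regime $i$ is*
$$\pi^{i,*}=\frac1{1-\delta}\,\Pi^i\big(\theta^i+\kappa\nabla y^i\big)(V), \tag{3.1}$$
*and $U(t,X_t^{\pi^*})$ is a true martingale.*

(ii) *Let $\delta\in(0,1)$. If $\delta\Gamma<1$, then $\mathcal J(T)<\infty$ for all $T$ and $T^{-1}\log\mathcal J(T)\to\lambda^*$. If $\delta\Gamma=1$ and the model is linear, then $\mathcal J(T)<\infty$ for all $T$.*

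**Remark 3.1.** Consider the solution of least cost in an affine model with $\delta\Gamma<1$. By Theorem 2.3(ii), the hedging term $\kappa\nabla y^i$ in (3.1) is, to leading order along almost every ray, independent of the current regime and of the transition rates.

*Proof.* For $\psi\in C^2$, put $M_t=(X^\pi_t)^\delta e^{\psi^{\alpha_t}(V_t)}$. By Itô's formula, the drift of $M$ is
$$M_t\Big(\mathcal F^{\alpha_t}[\psi](V_t)-\tfrac{\delta(1-\delta)}2|\pi_t-\pi^\psi_t|^2\Big), \tag{3.2}$$
where $\pi^\psi$ is given by (3.1) with $\psi$ in place of $y$. Taking $\psi=y$ proves the local statements in (i).

For $\psi=y$ and $\pi=\pi^*$, the process $e^{-\lambda t}M_t/M_0$ is a positive martingale when stopped at the exit time $\tau_n$ of $V$ from $B_n$. Under the associated measure, and up to $\tau_n$, the factor has drift $\nabla_pH^{\alpha}(V,\nabla y^\alpha(V))$ and the chain has rates $q^{ij}e^{y^j-y^i}$. This drift has linear growth by Lemma 2.1. So the probability of $\{\tau_n\le T\}$ under these measures tends to zero, which proves the martingale property. We write $\mathbb E^*$ for expectation under the resulting measure.

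Now let $\delta>0$. If $\psi$ is bounded below and $\mathcal F[\psi]\le k$, then (3.2) gives $\mathcal J(T)\le C_\psi e^{kT}$. In the critical linear case, take $\psi=w^**\eta\ge0$.

If $\delta\Gamma<1$, take $\psi=(1-s)y+s\phi$, with $y$ and $\phi$ as in the proof of Theorem 2.3. It is bounded below because $w_*\ge0$, and $\mathcal F[\psi]\le(1-s)\lambda^*+sC$. Letting $s\to0$ gives $\limsup T^{-1}\log\mathcal J(T)\le\lambda^*$.

For the lower bound, note that the generator $\mathcal A$ of $(V,\alpha)$ under $\mathbb E^*$ is the derivative of $\mathcal F$ at $y$. By convexity,
$$\mathcal A(\phi-y)\le\mathcal F[\phi]-\lambda^*\le C-c|v|^2.$$
Also $c|v|^2-C\le\phi-y^i\le C(1+|v|^2)$. Hence $\sup_T\mathbb E^*|V_T|^2<\infty$, and Jensen's inequality gives
$$\mathcal J(T)\ge M_0\,e^{\lambda^*T}\,\mathbb E^*\big[e^{-y^{\alpha_T}(V_T)}\big]\ge c\,e^{\lambda^*T}.\qquad∎$$

### 3.2 Above the threshold

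A favorable sequence of regimes has a fixed positive probability, while the logarithmic gain from an excursion of the factor of size $R$ is of order $R^2$. This is why the transition rates play no role.

**Theorem 3.2.** *Let Assumption 1.1 hold and let $\delta\Gamma>1$. There is $T_0$, independent of $Q$ and of the initial state, such that*
$$\sup_\pi\mathbb E\big[(X^\pi_T)^\delta e^{f^{\alpha_T}(V_T)}\big]=+\infty$$
*for every $T\ge T_0$ and every Borel map $f:\mathbb R^m\to\mathbb R^I$. In particular:*

- *$\mathcal J(T)=\infty$ for $T\ge T_0$;*
- *there is no forward utility of the form $\frac{x^\delta}\delta e^{f^{\alpha_t}(t,V_t)}$ with $f$ Borel;*
- *the system (1.1) has no Markovian solution.*

*Proof.* Take a path $(\gamma,h)$ from $0$ to $0$ with negative cost, as in Lemma 1.1(ii). Let $T_0$ be its duration, and extend it by zero to $[0,T]$. Put
$$\varpi^i_t=\Pi^i(\bar\theta^i(\gamma_t)+h_t),\qquad \Xi=\frac12\int_0^T\big(\delta|\varpi^{\alpha_t}_t|^2-|h_t|^2\big)dt .$$
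The integral is positive if $\alpha_t$ is replaced by a measurable maximizer of $i\mapsto|\varpi^i_t|$. Such a maximizer agrees with a step function outside a set of arbitrarily small measure. By irreducibility, with positive probability $\alpha$ agrees with this step function outside another such set. Hence $\mathbb P(\Xi>0)>0$.

For $R\ge1$, use the strategy $\pi_t=R\varpi_t^{\alpha_{t-}}$ and set
$$h^R_t=Rh_t+\kappa a^{-1}\big(R\bar\mu(\gamma_t)-\mu(V_t)\big).$$
Let $\mathbb P^R$ be the Girsanov measure under which $\widetilde W=W-\int h^Rdt$ is a Brownian motion. It exists because $\mu$ has linear growth. The law of $(\widetilde W,\alpha)$ under $\mathbb P^R$ does not depend on $R$, and
$$V_t=v_0+R\gamma_t+\kappa^\top\widetilde W_t .$$
The expectation in the statement equals $\mathbb E^R[\exp(R^2\Xi_R)]$, where
$$\begin{aligned}R^2\Xi_R={}&\int_0^T\Big(\delta\pi_t\cdot(\theta^{\alpha_t}(V_t)+h^R_t)-\tfrac\delta2|\pi_t|^2-\tfrac12|h_t^R|^2\Big)dt\\&+\int_0^T(\delta\pi_t-h^R_t)\cdot d\widetilde W_t+f^{\alpha_T}(v_0+\kappa^\top\widetilde W_T).\end{aligned}$$
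Here we used $\gamma_T=0$.

Regard these quantities as functionals of $(\widetilde W,\alpha)$. Pathwise and uniformly on $[0,T]$, we have $R^{-1}\theta^i(V)\to\bar\theta^i(\gamma)$ and $R^{-1}h^R-h\to0$. The stochastic integral is of order $R$ in probability, and the last term does not depend on $R$. So $\Xi_R\to\Xi$ in probability, and the expectation tends to infinity.

A nonnegative local supermartingale is a supermartingale, which excludes the forward utilities in the statement. The last assertion follows from Theorem 3.1(i). ∎

**Corollary 3.3.** *In a linear model satisfying Assumption 1.1, the system (1.1) has a Markovian solution if and only if $\delta\Gamma\le1$. For $\delta\in(0,1)$, this is also equivalent to $\mathcal J(T)<\infty$ for all $T$.*

### 3.3 An explicitly solvable example

**Example 3.4.** Let $m=d=1$, $\mathcal R^i=\mathbb R$, $\mu(v)=-\beta v$ and $\theta^i(v)=a_i+\vartheta_iv$. This is the model of [BKMS26, Section 4.2] without truncation. Put $s_i=1+\kappa\vartheta_i/\beta$. For $\delta\in(0,1)$, we claim that $\delta\Gamma\le1$ if and only if
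$$\sqrt\delta\,\max_i|s_i|\le1\quad\text{and}\quad\arcsin\big(\sqrt\delta\max_is_i\big)-\arcsin\big(\sqrt\delta\min_is_i\big)\le2\arccos\sqrt\delta .$$

Indeed, by Lemma 1.1 and homogeneity, $\delta\Gamma\le1$ means that some $p$ satisfies $\bar H^i(1,p)\le0$ for all $i$. With $u=1-\kappa^2p/\beta$, these inequalities read
$$(u-\delta s_i)^2\le(1-\delta)(1-\delta s_i^2).$$
They require $\delta s_i^2\le1$. Put $\psi=\arccos\sqrt\delta$ and $\chi_i=\arcsin(\sqrt\delta s_i)$. The $i$-th inequality then says that $u\in[\sin(\chi_i-\psi),\sin(\chi_i+\psi)]$. These intervals have a common point exactly when $\chi_i-\chi_j\le2\psi$ for all $i,j$.

Take two regimes with $\vartheta_1=0$ and $\vartheta_2=-\beta/\kappa$. The first has a constant premium, and the second has mean-reverting prices. Each alone has $\Gamma=1$ and is solvable for every $\delta<1$. Together they have $\Gamma=4/3$. For any positive transition rates, the system is solvable if $\delta<3/4$ and has no solution if $\delta>3/4$.

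## 4. Undecidability with two regimes

In this section we fix $I=2$, any rates $q^{12},q^{21}>0$, and
$$\delta=\tfrac12,\qquad m=208,\qquad d=5m,\qquad \kappa^\top=(\mathrm{Id}_m\ \ 0),\qquad \mathcal R^1=\mathcal R^2=\mathbb R^d.$$
A *rational market* is given by a positive integer $\beta$ and matrices $\Theta_1,\Theta_2\in\mathbb Q^{d\times m}$, through
$$\mu(v)=-\beta v,\qquad\theta^i(v)=\Theta_iv.$$
For $b>0$, let $\lambda_b$ be the least ergodic cost of the model with truncated premia $\varphi_b\circ\theta^i$. It exists by Remark 2.1.

**Theorem 4.1.** *For each of the following properties, there is no algorithm that decides whether a given rational market has it.*

(a) *The system (1.1) has a Markovian solution.*

(b) *Merton's value $\mathcal J(T)$ is finite for every $T$.*

(c) *The truncated ergodic costs $\lambda_b$ stay bounded as $b\to\infty$.*

We reduce from Post's correspondence problem. An instance consists of five pairs $(u_k,u_k')$ of words over $\{1,2\}$. A *match* is a nonempty sequence of indices such that
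$$u_{k_1}\cdots u_{k_n}=u'_{k_1}\cdots u'_{k_n}.$$
By Neary's theorem [Nea15], no algorithm decides whether such an instance has a match.

In our construction, one coordinate of the factor can be moved at arbitrarily small cost, and the others serve as a memory. The time spent in regime 1 selects a letter, and regime 2 applies that letter to the memory. A net reward can be collected only if there is a match.

### 4.1 Encoding of words

We use Paterson's matrix encoding [Pat70], with a squaring as in [BC03]. Let $[u]$ be the integer whose base-3 expansion is the word $u$. This map is injective.

In $\mathbb R^9=\mathbb R\oplus\mathbb R^6\oplus\mathbb R^2$, put
$$x_0=(1;0;0),\qquad \nu(s,t)=(0;\,1,s,t,s^2,st,t^2;\,0).$$
Define eleven integer matrices as follows, for $k=1,\dots,5$. Each vanishes on the two summands on which it is not specified.
$$\begin{aligned}M_k\,x_0&=\nu([u_k],[u_k']),\\ M_{5+k}\,\nu(s,t)&=\nu\big(3^{|u_k|}s+[u_k],\ 3^{|u'_k|}t+[u_k']\big),\\ M_{11}\,\nu(s,t)&=(0;0;\,1,\,2(s-t)^2).\end{aligned}$$
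Here $|u|$ is the length of $u$. Let $\mathcal O\subset\mathbb R^9_+$ consist of $x_0$ and its images under all products of these matrices. Let $f_0,f_1$ be the last two coordinates. The following alternative holds by construction.

**(N)** If there is no match, then $f_1\ge2f_0\ge0$ on $\mathcal O$.

**(M)** If there is a match, there are letters $\sigma_1,\dots,\sigma_l$ such that the vectors $x_j=M_{\sigma_j}\cdots M_{\sigma_1}x_0$ satisfy
$$f_0(x_j)=f_1(x_j)=0\ \ (j<l),\qquad f_0(x_l)=1,\qquad f_1(x_l)=0.$$
Moreover $M_{\sigma_j}x_0=0$ for $j\ge2$.

### 4.2 Selecting letters with two flows

For $\sigma=1,\dots,11$, put $s_\sigma=44\sigma$. Let $\|M\|_1$ be the sum of the absolute values of the entries of $M$, and let $\epsilon_0=(2\sum_\sigma\|M_\sigma\|_1)^{-1}$. Define
$$\varrho_0(s)=\prod_\sigma\Big(1-\frac s{s_\sigma}\Big)^2,\qquad \varrho_\sigma(s)=\epsilon_0\,s\prod_{\sigma'\ne\sigma}\Big(1-\frac s{s_{\sigma'}}\Big)^2,$$
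$$M(s)=\varrho_0(s)\,\mathrm{Id}+\sum_\sigma\varrho_\sigma(s)M_\sigma .$$
Then $M(0)=\mathrm{Id}$, and $M(s_\sigma)$ is a positive multiple of $M_\sigma$.

For $s\ge0$, the weights are nonnegative, with $\varrho_0\le(1+s/44)^{22}$ and $\varrho_\sigma\le\epsilon_0s(1+s/44)^{20}$. Comparing coefficients gives
$$\varrho_0\le1+\frac12\sum_{k=1}^{22}\frac{s^k}{k!},\qquad \varrho_\sigma\le\epsilon_0\sum_{k=1}^{22}\frac{s^k}{k!}.$$
Therefore
$$\varrho_0(s)+\sum_\sigma\varrho_\sigma(s)\|M_\sigma\|_1\le\sum_{k=0}^{22}\frac{s^k}{k!}. \tag{4.1}$$

Elapsed time is recorded by the vector $e(s)=e^{-s}(s^k/k!)_{0\le k\le22}$. On $E=\mathbb R^9\otimes\mathbb R^{23}$ there are rational linear maps $B$ and $\Lambda$ such that
$$e^{tB}(x\otimes e(s))=x\otimes e(s+t),\qquad \Lambda(x\otimes e(s))=e^{-s}M(s)x\otimes e(0).$$
Indeed, $e_k'=e_{k-1}-e_k$ with $e_{-1}=0$, and $M(s)$ has degree at most $22$. The map $\Lambda$ is a projection onto $\mathbb R^9\otimes e(0)$.

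Let $\mathcal D$ be the closed convex cone generated by the vectors $x\otimes e(s)$, with $x\in\mathcal O$ and $s\ge0$. It lies in the nonnegative orthant. Let $\mathfrak m(\xi)$ be the sum of the coordinates of $\xi\in E$. Both $e^{tB}$, for $t\ge0$, and $\Lambda$ map $\mathcal D$ into itself without increasing $\mathfrak m$. For $e^{tB}$, this holds because $\sum_ke_k(s)$ is nonincreasing. For $\Lambda$, it follows from (4.1).

The state space is $\mathbb R^m=\mathbb R\times E$, with points $v=(r,\xi)$. Put $\xi_0=x_0\otimes e(0)$ and
$$\mathcal C=\{(r,\xi):\xi\in\mathcal D,\ \mathfrak m(\xi)\le r\},\qquad P(r,\xi)=\big(r,\ \Lambda\xi+(r-\mathfrak m(\Lambda\xi))\xi_0\big).$$
The closed convex cone $\mathcal C$ contains $(1,0)$, and $|\xi|\le r$ on it. Also $P^2=P$ and $P\mathcal C\subset\mathcal C$.

Define $J_1(r,\xi)=(0,B\xi)$ and $J_2=P-\mathrm{Id}$. Since $e^{tJ_2}=e^{-t}\mathrm{Id}+(1-e^{-t})P$, both semigroups $(e^{tJ_i})_{t\ge0}$ preserve $\mathcal C$. Choose an integer $K$ that bounds the operator norms of $J_1$ and $J_2$. Put $\omega=16(K+9)$ and
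$$A_1v=J_1v-\omega(0,\xi),\qquad A_2v=J_2v-\omega v .$$
Finally, let $\ell_0,\ell_1$ be the two coordinates on $\mathbb R^m$ given by $\ell_j(r,x\otimes e(s))=e^{-s}f_j(x)$. Set
$$g=\ell_0^2-\ell_1^2,\qquad \mathcal H^i(v,p)=|p|^2+p\cdot A_iv+g(v).$$

**Lemma 4.2.** *Consider the inequalities*
$$\mathcal H^i(v,\nabla u(v))\le0\quad\text{a.e.},\qquad i=1,2. \tag{4.2}$$

(i) *If there is no match, they have a semiconcave solution with $u(0)=0$ and $|\nabla u|\le|v|/2$.*

(ii) *If there is a match, they have no locally Lipschitz solution that is homogeneous of degree two.*

*Proof.* **No match.** Let $\mathsf d(v)=\operatorname{dist}(v,\mathcal C)$ and
$$u(v)=\min\big\{\mathsf d(v)^2,\ \mathsf d(-v)^2,\ |v|^2/16\big\}.$$
The three functions have Lipschitz gradients, so $u$ is semiconcave. Where $u$ is differentiable, its gradient is that of any function attaining the minimum. Since $\mathcal H^i(-v,-p)=\mathcal H^i(v,p)$, there are two cases to check.

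*First case: $u(v)=\mathsf d(v)^2$.* Let $\bar v=(\bar r,\bar\xi)$ be the projection of $v$ on $\mathcal C$, and let $n=v-\bar v$. Then $\nabla u=2n$ and $|n|\le|v|/4$. Hence $\bar r\ge|\bar v|/\sqrt2\ge|v|/2$, and so $r\ge0$.

Since $\mathcal C$ is a convex cone, $n\cdot\bar v=0$ and $n\cdot v'\le0$ for all $v'\in\mathcal C$. Differentiating $n\cdot e^{tJ_i}\bar v\le0$ at $t=0$ gives $n\cdot J_i\bar v\le0$. Thus $n\cdot J_iv\le K|n|^2$. Moreover,
$$n\cdot v=|n|^2,\qquad n\cdot(0,\xi)=|n|^2-r\,n\cdot(1,0)\ge|n|^2 .$$
So $n\cdot A_iv\le(K-\omega)|n|^2$ for $i=1,2$.

By (N), $\ell_1\ge2\ell_0\ge0$ on $\mathcal C$. Therefore
$$\ell_0(v)^2\le2\ell_0(\bar v)^2+2|n|^2\le\tfrac12\ell_1(\bar v)^2+2|n|^2\le\ell_1(v)^2+3|n|^2 .$$
Altogether, $\mathcal H^i(v,2n)\le(7+2K-2\omega)|n|^2\le0$.

*Second case: $u(v)=|v|^2/16$.* Since $(r,0)\in\mathcal C\cup(-\mathcal C)$, we have $|\xi|\ge|v|/4$. Hence $v\cdot A_iv\le(K-\omega/16)|v|^2=-9|v|^2$, and
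$$\mathcal H^i(v,v/8)\le\big(\tfrac1{64}-\tfrac98+1\big)|v|^2\le0 .$$

**A match.** Suppose that $u$ is a solution as in (ii). Mollifying as in Lemma 1.1(i), we obtain, for every $C^1$ curve and $i=1,2$,
$$u(v_T)-u(v_0)\le\int_0^T\Big(\tfrac14|\dot v_t-A_iv_t|^2-g(v_t)\Big)dt. \tag{4.3}$$
Consider the closed cone $\mathcal Z=\{u\le0\}$. The curve $v_t=(t/T,0)$ with $i=1$ gives $u(1,0)\le1/(4T)$ for all $T$. So $(1,0)\in\mathcal Z$.

By (4.3), a trajectory of $A_1$ or $A_2$ that starts in $\mathcal Z$ stays there as long as $g$ vanishes along it. Now
$$e^{tA_2}v=e^{-\omega t}\big(e^{-t}v+(1-e^{-t})Pv\big). \tag{4.4}$$
Since $\mathcal Z$ is a closed cone, it follows that $Pv\in\mathcal Z$ whenever $v\in\mathcal Z$ and $\ell_0,\ell_1$ vanish at both $v$ and $Pv$. In particular, $v^0=P(1,0)=(1,\xi_0)$ belongs to $\mathcal Z$.

With the letters from (M), define
$$\tilde v^j=e^{s_{\sigma_j}A_1}v^{j-1},\qquad v^j=P\tilde v^j,\qquad j=1,\dots,l.$$
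We have $e^{sA_1}(1,x\otimes e(0))=(1,e^{-\omega s}x\otimes e(s))$. Recall that $M(s_\sigma)$ is a positive multiple of $M_\sigma$, and that $M_{\sigma_j}x_0=0$ for $j\ge2$. Induction therefore gives
$$v^j=\big(1,\ (t_jx_j+t_j'x_0)\otimes e(0)\big),\qquad t_j>0.$$
By (M), $\ell_0$ and $\ell_1$ vanish at every stage up to and including $\tilde v^l$. Hence $\tilde v^l\in\mathcal Z$.

By (4.4), the trajectory $e^{tA_2}\tilde v^l$ tends to $0$. Along it, $\ell_1=0$ and $\ell_0=e^{-\omega t}(1-e^{-t})t_l$. Then (4.3) yields
$$0=u(0)\le u(\tilde v^l)-\int_0^\infty\ell_0^2\,dt<0,$$
a contradiction. ∎

### 4.3 Construction of the market

*Proof of Theorem 4.1.* Write $g(v)=v\cdot Nv$ with $N$ symmetric. Find an integer $\beta\ge1$ such that both rational matrices
$$\Sigma_i=\tfrac{\beta^2}2\mathrm{Id}-\tfrac\beta2(A_i+A_i^\top)-A_i^\top A_i+2N$$
are positive definite. Rational diagonalization of quadratic forms and Lagrange's four-square theorem give computable matrices $\Psi_i\in\mathbb Q^{4m\times m}$ with $\Psi_i^\top\Psi_i=\Sigma_i$. Let
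$$\theta^i(v)=(A_iv,\Psi_iv)\in\mathbb R^{5m}.$$
This rational market is computable from the five pairs of words. Its Hamiltonians are
$$H^i(v,p)=-\beta v\cdot p+\tfrac12|p|^2+\tfrac12|p+A_iv|^2+\tfrac12v\cdot\Sigma_iv=\mathcal H^i\big(v,\ p-\tfrac\beta2v\big).$$
By Lemma 1.1(i), its storage functions are exactly the functions $u+\frac\beta4|v|^2$, where $u$ is a locally Lipschitz solution of (4.2) with $u(0)=0$.

**If there is no match,** Lemma 4.2(i) provides a semiconcave storage function $w=u+\frac\beta4|v|^2$. So $\delta\Gamma\le1$, and (a) and (b) hold by Corollary 3.3.

For (c), note that $\varphi_b(\theta^i(v))$ lies on the segment $[0,\theta^i(v)]$. The Hamiltonian is convex in the premium. So the truncated Hamiltonian is at most $\max(H^0,H^i)$, where
$$H^0(v,p)=\big|p-\tfrac\beta2v\big|^2-\tfrac{\beta^2}4|v|^2$$
corresponds to a zero premium. As $|\nabla u|\le|v|/2$, we also have $H^0(v,\nabla w)\le0$ a.e. The proof of Lemma 1.2(ii) thus applies to $H^0$, $H^1$ and $H^2$. Using $w*\eta$ in (2.1) bounds $\lambda_b$ above, uniformly in $b$. Lemma 2.1, whose constants are uniform in $b$, bounds it below.

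**If there is a match,** Lemma 4.2(ii) and Lemma 1.1(iii) give $\delta\Gamma>1$. So (a) and (b) fail by Theorem 3.2. If $\lambda_b$ stayed bounded above along a sequence $b\to\infty$, the compactness given by Lemma 2.1 would produce a Markovian solution of the untruncated system. Hence $\lambda_b\to+\infty$.

Each of (a), (b) and (c) is therefore equivalent to the absence of a match, which is undecidable. ∎

**Remark 4.1.**

1. The number of regimes is optimal. For a linear model with one regime, the bounded real lemma reduces $\delta\Gamma\le1$ to the feasibility of a matrix inequality. For rational data, this is decidable by Tarski's theorem.
2. The solvable markets in the proof lie exactly at the threshold. Indeed, $\min_p\mathcal H^1(v,p)$ vanishes at $v=(1,0)$, which rules out $\varepsilon$-storage functions with $\varepsilon>0$. So Theorem 4.1 does not prevent one from approximating $\Gamma$, or from solving the system numerically when $\delta\Gamma<1$ is known.

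## Appendix A. Proof of Lemma 2.1

Put $r=1+|v_1|+\sqrt M$.

**Gradient bound.** We use Bernstein's method. By the equation, $\Delta_ay^i$ is locally Lipschitz. Hence $y\in W^{3,p}_{\rm loc}$ for all finite $p$. Let $f^i=|\nabla y^i|^2$. We differentiate the equation in the direction $\nabla y^i$, and use (1.4) together with $2\nabla y^i\cdot\nabla y^j\le f^i+f^j$. This gives, a.e.,
$$\Delta_af^i\ge c|D^2y^i|^2-C(r+|\nabla y^i|)(|\nabla y^i|+|\nabla f^i|)-2\sum_{j\ne i}q^{ij}e^{y^j-y^i}(f^j-f^i). \tag{A.1}$$
The right side is continuous.

Take $\zeta\in C_c^\infty(B_2(v_1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1(v_1)$. Let $(\hat v,i)$ maximize $\zeta^2f^i$. We may assume that the maximum is positive. Put $\hat p=|\nabla y^i(\hat v)|$. At $\hat v$, we have $f^j\le f^i$ for all $j$, and $|\nabla f^i|\le C\hat p^2/\zeta$.

Bony's maximum principle [Bon67] states that, if a $W^{2,p}$ function with $p>m$ has a local maximum, then the essential lower limit of its image under $\Delta_a$ at that point is nonpositive. Applying it to $\zeta^2f^i$ and using (A.1), we obtain at $\hat v$
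$$|D^2y^i|^2\le C\hat p^2/\zeta^2+C(r+\hat p)(\hat p+\hat p^2/\zeta).$$
On the other hand, the equation, (1.4) and $G^i\ge-C$ give $|D^2y^i|\ge c\hat p^2-Cr^2$. So either $\hat p\le Cr$, or
$$\hat p^4\le C(\hat p^2/\zeta^2+\hat p^3/\zeta),$$
in which case $\zeta\hat p\le C$. In both cases, $|\nabla y^j|\le Cr$ on $B_1(v_1)$ for all $j$.

**Remaining bounds.** Take $\chi\in C_c^\infty(B_1(v_1))$ with $\int\chi^2=1$. Multiply the $i$-th equation by $\chi^2$ and integrate by parts. The resulting gradient term is absorbed by $c|\nabla y^i|^2$, so
$$\int\chi^2(\lambda+\rho y^i)\ge-C(1+|v_1|^2)+\sum_{j\ne i}q^{ij}\int\chi^2e^{y^j-y^i}.$$
This proves the lower bound on $\sup(\lambda+\rho y^i)$.

If $q^{ij}>0$, it also gives $y^j-y^i\le\log(Cr^2)$ at some point of $B_1(v_1)$. By the gradient bound, $y^j-y^i\le Cr$ on the whole ball. Summing along paths of the irreducible chain extends this to all pairs $(i,j)$. ∎
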